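# Forked Christoffel sampling: Snapshot complexity of sensor placement for arbitrary distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Christoffel sampling places sensors according to the Christoffel function of the secant set of a prior. Its recovery guarantees assume that this function is known. In practice it is replaced by a maximum over the pairwise differences of $M$ snapshots. In this work, we determine how large $M$ must be. Let $C$ be the integral of the Christoffel function and $n$ the approximate covering number of the prior. We show that of order $\sqrt{Cn}/\delta$ independent snapshots give the guarantee of exact Christoffel sampling, with failure probability $O(\delta)$. For $C\le n$, no placement rule can do with fewer, even if it is allowed far more sensors. For Gaussian priors we identify what the estimator computes: the ridge leverage score at the regularization $\lambda$ that solves $\det(I+\Sigma/\lambda)=M^4$. Both results show that independent snapshots can have a cost exponential in the intrinsic dimension. We then remove this cost for diffusion priors. **Forked Christoffel sampling** compares each snapshot with noised and regenerated copies of itself. For every prior it needs only $C\log n$ sensors and $C\log n/\delta$ draws, up to logarithmic factors.

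## 1 Introduction

Reconstructing a field from a few point measurements is a basic task in fluid mechanics, geophysics and imaging. The sensors must often be placed before the field is seen, using only simulated or generated snapshots. A placement method therefore has two costs: the number of sensors and the number of snapshots.

For linear models both costs are well understood. Sampling from the Christoffel function, or leverage score, of a subspace is near-optimal for least squares [2], and this function can itself be estimated from random samples [3, 4]. For nonlinear models, the corresponding object is a supremum over normalized differences of signals [5, 6, 7]. Building on [8, 9], Rowbottom, Huang, Schönlieb and Adcock [1] brought it to posterior sampling. They showed that $O(C\log(n/\delta))$ sensors suffice for an arbitrary prior.

For a generative prior the supremum is generally intractable, so [1, 5, 6, 7] all use a maximum over sampled secants in their experiments. Berk et al. [6] present this step as a heuristic. The authors of [1] note that it is consistent as $M\to\infty$, suspect that it explains the weaker performance of their i.i.d. method, and ask for cheaper ways to estimate the secant set. To our knowledge, there is no recovery guarantee for it at finite $M$.

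We ask how many draws from the prior are needed to place the sensors. Our contributions are:

(i) A non-asymptotic guarantee for the offline Christoffel-DPS design of [1], valid for **any** prior and any $M$ (Theorem 1).

(ii) A matching lower bound for **every** placement rule based on independent snapshots (Theorem 2).

(iii) A leading-order formula for the empirical Christoffel function of a Gaussian prior, or of a Gaussian mixture with common covariance (Theorem 3).

(iv) A new design, **forked Christoffel sampling**, which can need exponentially fewer draws and uses only the unconditional diffusion model (Theorem 4).

Our recovery guarantees do not require the Christoffel function to be estimated accurately. A design fails when a noticeable fraction of signals have a partner that the sensors cannot tell from them. Independent snapshots meet such a pair through a birthday coincidence, which accounts for the square root. A diffusion model can produce nearby pairs directly.

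## 2 Setup and background on Christoffel sampling

As in [1, §4], signals are functions on a grid $\Theta=\{1,\dots,N\}$. It carries a probability measure $\rho$ of full support. Integrals over $\Theta$ are taken against $\rho$, and $\|\cdot\|$ is the $L^2_\rho$ norm. Our upper bounds have no explicit dependence on $N$. The letter $c$ and the symbol $\lesssim$ refer to universal constants.

Let $\mathcal P$ be a prior that is not a point mass. We observe $f^*\sim\mathcal P$ through
$$y_i=f^*(\theta_i)+\sigma g_i,\qquad i=1,\dots,m,$$
where $\sigma\ge0$ and the $g_i$ are independent standard normals. The reconstruction is a posterior sample $\hat f\sim\mathcal P(\cdot\mid y,\theta)$.

Write $s(f,g)=(f-g)/\|f-g\|$, with $s(f,f)=0$. The *Christoffel function* of $\mathcal P$ and its integral are
$$K(\theta)=\sup_{f,g\in\operatorname{supp}\mathcal P}s(f,g)(\theta)^2,\qquad C=\int K .$$
For a $k$-dimensional subspace, the same supremum is the sum of squares of an orthonormal basis, so it has integral $k$.

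Fix $\eta>0$ and $0<\delta\le1/4$. The *approximate covering number* $n=\mathrm{Cov}_{\eta,\delta}(\mathcal P)$ is the least number of $\eta$-balls, centred in the support, whose union has mass at least $1-\delta$. Throughout,
$$r=\eta+\sigma,\qquad H=\log(n/\delta).$$
By [1, §3.2], if $m\ge cCH$ sensors are drawn independently from the density $\frac12(1+K/C)$, then $\|f^*-\hat f\|\lesssim r$ with probability $1-O(\delta)$.

Given snapshots $x_1,\dots,x_M\sim\mathcal P$, independent of each other and of $f^*$, the *empirical Christoffel function* is
$$\widehat K_M(\theta)=\max_{a\ne b}s(x_a,x_b)(\theta)^2 .$$
Let $\widehat K$ be this or any other maximum of squared normalized secants, and put $\widehat C=\max\{1,\int\widehat K\}$. By *sampling from $\widehat K$* we mean drawing independent sensors from the density
$$\mu=\tfrac12\bigl(1+\widehat K/\widehat C\bigr),$$
with $\mu=1$ if $\widehat K=0$. The number of sensors may depend on $\widehat C$. Probabilities include the randomness of the snapshots.

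## 3 Theoretical results for independent snapshots

### 3.1 Main theoretical result

**Theorem 1 (Snapshots that suffice).** *Let $M\ge2$ and sample $m\ge c\,\widehat C H$ sensors from $\widehat K_M$. Then*
$$\mathbb P\bigl[\|f^*-\hat f\|>34r\bigr]\le4\delta+c\,\frac{\sqrt{n\,\mathbb E\min\{\widehat C,n\}}}{M}.$$

Since $\widehat C\le C$, taking $M\ge\sqrt{Cn}/\delta$ recovers the guarantee of [1] without knowledge of $K$. When $C\ll\delta^2n$, this happens before the snapshots can have visited more than a small fraction of the covering balls.

The sensor count also improves, because it involves the observed quantity $\widehat C$. This can be far smaller than $C$, which equals $N$ for every prior of full support. The proof uses only $\mu\ge\widehat K_M/(2\widehat C)$, so it also covers the density proportional to $\widehat K_M$ that is implemented in [1].

The second term in Theorem 1 is sharp in all three parameters, among all placement rules.

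**Theorem 2 (Snapshots that are necessary).** *Let $1\le\kappa\le k$ and $M,m\ge1$ be integers, and let $t>0$ and $\sigma\ge0$. Let $\rho$ be uniform on $N\ge\max\{10m,16\log(10k)\}$ points. Consider any randomized rule that maps $M$ independent snapshots to $m$ sensor locations. There is a prior with at most $2k+1$ atoms, each of norm $2t\sqrt N$, and with $C\le\kappa+4$, such that*
$$\mathbb P\bigl[\|f^*-\tilde f\|>t\bigr]\ge\frac15\min\Bigl\{1,\frac{\sqrt{\kappa k}}{M}\Bigr\}$$
*for every estimator $\tilde f$, including those that know the prior.*

Here $m$ is arbitrary. No sensor budget depending only on $C$, $n$ and $\delta$ can make up for a shortage of snapshots.

### 3.2 Gaussian priors

The priors in Theorem 2 are constructed to be difficult. We next describe the estimator in the classical case. Let $\Sigma$ be a covariance operator on $L^2_\rho$, with positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenfunctions $\phi_i$. For $\lambda>0$, put
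$$K_\lambda=\sum_i\frac{\lambda_i}{\lambda_i+\lambda}\phi_i^2,\qquad d_\lambda=\int K_\lambda,\qquad D(\lambda)=\log\det(I+\Sigma/\lambda).$$
The function $K_\lambda$ is the ridge leverage score [10], whose relation to regularized Christoffel functions is studied in [11]. The number $d_\lambda$ is the effective dimension.

**Theorem 3 (What the estimator computes).** *Let $\mathcal P$ be a mixture of $J$ Gaussians with common covariance $\Sigma\neq0$ and arbitrary means and weights. Define $\lambda_*$ by*
$$\det(I+\Sigma/\lambda_*)=M^4,$$
*and suppose that $d:=d_{\lambda_*}\ge4$. Then*
$$\mathbb E\int\bigl|\widehat K_M-K_{\lambda_*}\bigr|\lesssim J+\log d .$$
*If $J=1$, then moreover $\mathbb E|\widehat K_M(\theta)-K_{\lambda_*}(\theta)|\lesssim\frac{\log d}{d}K_{\lambda_*}(\theta)$ for every $\theta$.*

Since $\int K_{\lambda_*}=d$, the relative error is $O((J+\log d)/d)$, with no assumption on the decay of the spectrum. For these priors the secant method is thus ridge leverage score sampling to leading order, and the number of snapshots sets the regularization.

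The inequality $x/(1+x)\le\log(1+x)$ gives $d\le4\log M$. Reaching effective dimension $d$ therefore takes at least $e^{d/4}$ snapshots. For example, $M=2000$ gives $d<31$.

## 4 Forked Christoffel sampling

Theorem 2 applies to independent draws. A diffusion model can also be restarted from an intermediate noise level, an operation used for image editing in [12]. We use it to generate secants.

### 4.1 The algorithm

Let $Z$ denote a standard Gaussian vector in $L^2_\rho$. A *fork of $x\sim\mathcal P$ at level $\tau$* is a fresh draw $x'$ from the conditional law of $x$ given $x+\tau Z$. It is the output of the exact unconditional reverse SDE, with white forward noise, started from $x+\tau Z$.

Let $R\ge r$ be the radius of a ball of mass at least $1-\delta$. Set
$$\tau_l=400R\,2^{-l/2},\qquad L=\min\{l:\tau_l\le r/\sqrt H\},\qquad H'=H+\log L .$$
Thus $L\lesssim\log(2RH/r)$. The method has three steps.

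1. Draw independent snapshots $x_1,\dots,x_M\sim\mathcal P$.
2. For each $a\le M$ and $0\le l<L$, draw a fork $x'_{a,l}$ of $x_a$ at level $\tau_l$.
3. Sample the sensors from $\widehat K^{\rm fork}=\max_{a,l}s(x_a,x'_{a,l})^2$.

It uses $M(L+1)$ draws and only $ML$ secants. All sensors are placed offline. Forks lie in the support of $\mathcal P$, so again $\widehat C\le C$.

### 4.2 Recovery guarantee

**Theorem 4 (Forked snapshots).** *Sample $m\ge c\,\widehat C LH'\log(1/\delta)$ sensors from $\widehat K^{\rm fork}$. Then*
$$\mathbb P\bigl[\|f^*-\hat f\|>1200r\bigr]\lesssim\delta+\frac{LH'\,\mathbb E\widehat C}{M}.$$

In particular, $O(CL^2H'/\delta)$ draws suffice. Consider the priors of Theorem 2 with $\delta$ a small constant, $r$ a small multiple of $t$, and $N$ any fixed power of a large $k$. Forking succeeds with $O(\kappa\log^3k)$ draws and $O(\kappa\log^2k)$ sensors. A rule based on independent snapshots needs $\Omega(\sqrt{\kappa k})$ draws, even with $N/10$ sensors.

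The proof compares point sensors with the forward diffusion. Halving the noise variance amounts to observing $f^*-x'$ in white noise, where $x'$ is a fork. This residual is mostly bounded pointwise by a multiple of $(\widehat K^{\rm fork})^{1/2}$. We show that a white-noise observation of a bounded function can be replaced by random point readings, with intensity proportional to the squared bound. That intensity does not depend on $x'$, so all levels can be replaced by one offline design.

**Remark (Inexact forks).** The conclusion also holds if $x'$ is produced from $x+\tau_lZ$ by any fixed randomized map, such as one call to a trained denoiser, provided that
$$\mathbb P\bigl[\|x-x'\|>12\tau_l\sqrt{H'}\bigr]\le\delta/L\qquad\text{for all }l<L.$$
In §A.5, draw $z_l$ using this map and use the assumption in place of (4). Only the bound $\widehat C\le C$ is lost.

**Remark (Prior mismatch).** As in [1], suppose that $f^*\sim\mathcal R$ with $W_p(\mathcal R,\mathcal P)\le\varepsilon$. Assume that $\sigma^2\ge m\|\mu\|_\infty\varepsilon^2\delta^{-1-2/p}$ almost surely, which is weaker than the condition in [1].

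Couple $f^*$ to $g^*\sim\mathcal P$ so that $\|f^*-g^*\|\le\varepsilon\delta^{-1/p}\le\sigma$ outside an event of probability $\delta$. For such a pair, the two laws of the data have KL divergence at most $\delta/2$. The Hellinger bound $P(E)\le2Q(E)+2\,\mathrm{KL}(P\|Q)$ then extends Theorems 1 and 4 to this setting. The radius grows by $\sigma$, and a failure probability $q$ becomes at most $2q+2\delta$.

## 5 Discussion and limitations

The all-pairs estimator uses independent snapshots optimally, but the optimal number can be exponential in the intrinsic dimension. Forking makes it polynomial.

Our results concern finite grids and, like the theory in [1], exact posterior sampling at recovery time. They do not account for the error of DPS guidance, and they do not analyse the greedy or online variants of [1]. We have not shown that the logarithmic factors in Theorem 4 are necessary. The constants are not optimized, and we report no experiments.

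## A Proofs

### A.1 Key definitions

Fix centres $u_1,\dots,u_n$ of an approximate cover. The *label* $\iota(f)$ is the least $i$ with $\|f-u_i\|\le\eta$, or $0$ if there is none. Put $p_i=\mathcal P(\iota=i)$, so that $p_0\le\delta$.

We use a standard property of posterior sampling (see [8]). For any randomized estimator $\tilde f$, the pairs $(f^*,\tilde f)$ and $(\hat f,\tilde f)$ have the same law. Hence
$$\mathbb P[\|f^*-\hat f\|>2t]\le2\,\mathbb P[\|f^*-\tilde f\|>t].\tag{1}$$
It therefore suffices to construct some accurate estimator, which may depend on $\mathcal P$ and on the snapshots.

### A.2 Proof of Theorem 1

For a simple graph $G$ on $\{1,\dots,n\}$, let $v(G)$ be the least $p$-weight of a vertex cover. Birthday bounds of the following kind are used in property testing [13, 14]. We need an exponential tail.

**Lemma 5.** *The probability that $\ell$ independent labels span no edge of $G$ is at most $2\exp\bigl(-\frac{y^2}{4(n+y)}\bigr)$, where $y=\ell\,v(G)$.*

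*Proof.* We construct edge weights $z_e\ge0$ with $\sum_{e\ni i}z_e\le p_i$, as in [15]. Start from zero, and call $i$ saturated if equality holds. While some edge has two unsaturated endpoints, raise its weight until one saturates. At most $n$ edges receive positive weight. The saturated vertices form a cover, so $v(G)\le2\sum_ez_e$.

Randomly split each label $i$ into disjoint sublabels $(i,e)$ of mass $z_e$ and a remainder. With $\mathrm{Poisson}(\ell)$ draws, the sublabel counts are independent. The probability of spanning no edge is then at most
$$\prod_e\bigl(1-(1-e^{-\ell z_e})^2\bigr)=\exp\Bigl(-\sum_e\varphi(\ell z_e)\Bigr),\qquad\varphi(t)=t-\log(2-e^{-t}).$$
Since $\varphi'(t)=1-1/(2e^t-1)\ge2t/(1+2t)$, we have $\varphi(t)\ge t^2/(1+2t)$. By Cauchy–Schwarz,
$$\sum_e\varphi(\ell z_e)\ge\frac{(\ell\sum z_e)^2}{n+2\ell\sum z_e}\ge\frac{y^2}{4(n+y)}.$$
Finally, spanning no edge becomes less likely as draws are added, and $\mathbb P[\mathrm{Poisson}(\ell)\le\ell]\ge1/2$. ∎

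Call nonzero labels $i,j$ *far* if $\|u_i-u_j\|>16r$, and write $h_{ij}=s(u_i,u_j)$. For a function $F\ge0$, let $G(F)$ be the graph of far pairs with $\int\min\{h_{ij}^2,F\}<1/2$. Increasing $F$ can only remove edges.

**Lemma 6.** *We have $\mathbb E\,v(G(4\widehat K_M))\lesssim\sqrt{n\,\mathbb E\min\{\widehat C,n\}}\,/M$.*

*Proof.* We use sample compression, with a blocking device from [16].

Suppose that $x_a,x_b$ have far labels $i,j$. Put $h=h_{ij}$, $h'=s(x_a,x_b)$ and $F_{ab}=\min\{h^2,4h'^2\}$. Then $\|h-h'\|\le4\eta/\|u_i-u_j\|\le1/4$. Where $h^2>4h'^2$ we have $h^2\le4(h-h')^2$. Therefore $\int F_{ab}\ge3/4$.

For $S\subseteq[M]=\{1,\dots,M\}$, let $F_S$ be the maximum of $F_{ab}$ over such pairs in $S$, or $0$ if there are none. Then $F_S\le4\widehat K_M$. Also $\int F_S\le n$, since all $h_{ij}$ lie in a subspace of dimension at most $n$.

Start with $T=\emptyset$. While the labels of some two snapshots form an edge of $G(F_T)$, add their indices to $T$. Each step raises $\int F_T$ by at least
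$$\int F_{ab}-\int\min\{F_{ab},F_T\}\ge\tfrac34-\tfrac12=\tfrac14 .$$
The process therefore ends with $|T|\le32\min\{\widehat C,n\}$, and then no two snapshots span an edge of $G(F_T)$.

Write $v=v(G(4\widehat K_M))$. Fix an integer $k\ge1$ and $t\ge0$, and put $w=4k+t$. We claim that
$$\mathbb P\bigl[|T|\le k,\ Mv>4\sqrt{nw}+8w\bigr]\le2e^{-k-t}.\tag{2}$$
If $4k>M$, the event is empty because $v\le1$. Otherwise, partition $[M]$ into $4k$ blocks of size at most $M/(2k)$. On the event in (2), $T$ lies in a union $S$ of $k$ blocks, and
$$G(4\widehat K_M)\subseteq G(F_S)\subseteq G(F_T).$$
Thus $v(G(F_S))\ge v$, and the snapshots outside $S$ span no edge of $G(F_S)$.

For fixed $S$, there are at least $M/2$ such snapshots, and they are independent of $F_S$. Lemma 5 applies with $y\ge2\sqrt{nw}+4w$, which implies $y^2\ge4w(n+y)$. It gives probability at most $2e^{-w}$. There are $\binom{4k}{k}\le e^{3k}$ choices of $S$, which proves (2).

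Sum (2) over $k$, and then take $k=\max\{1,|T|\}$. With probability at least $1-2e^{-t}$,
$$Mv\lesssim\sqrt{n\min\{\widehat C,n\}}+\sqrt{nt}+t.$$
Integrating this tail and applying Jensen's inequality gives the result. ∎

*Proof of Theorem 1.* Condition on the snapshots. Remove a minimum-weight vertex cover of $G(4\widehat K_M)$, of weight $v$, and call the remaining set of nonzero labels $U$. We decode over $U$ by median-of-means [17].

Form $q=\lceil18\log(n^2/\delta)\rceil$ disjoint blocks of $b=\lceil384\widehat C\rceil$ sensors. For a block $B$, let $\|z\|_B^2=b^{-1}\sum_{k\in B}z_k^2/\mu(\theta_k)$, identifying a function with its values at the sensors.

For a far pair $i,j\in U$, consider $\min\{h_{ij}^2,4\widehat K_M\}/\mu$ at a random sensor. It lies in $[0,8\widehat C]$ and has mean $a\ge1/2$, so its variance is at most $8\widehat Ca$. Chebyshev's inequality gives
$$\mathbb P[\|h_{ij}\|_B<1/2]\le64\widehat C/b\le1/6.$$
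Fix $f^*$ with label $i\in U$. Then $\mathbb E\|y-u_i\|_B^2\le\eta^2+\sigma^2\le r^2$, so
$$\mathbb P[\|y-u_i\|_B>\sqrt6\,r]\le1/6.$$
By Hoeffding's inequality, with probability at least $1-n^2e^{-q/18}\ge1-\delta$, each of these events occurs in fewer than $q/3$ blocks.

Output any $u_j$, $j\in U$, such that $\|y-u_j\|_B\le\sqrt6\,r$ in more than $2q/3$ blocks. On the event above, $i$ qualifies. If a qualifying $j$ were far from $i$, some block would satisfy all three favourable inequalities. This would give $\frac12\|u_i-u_j\|\le2\sqrt6\,r$, contradicting $\|u_i-u_j\|>16r$.

The error is therefore at most $17r$, except with probability $p_0+v+\delta$. Now apply (1) and Lemma 6. ∎

### A.3 Proof of Theorem 2

Put $\alpha=\min\{1,\sqrt{\kappa k}/M\}$ and $A=2t\sqrt N$. We choose the prior at random. Partition $\{1,\dots,k\}$ into $\kappa$ classes of size at most $2k/\kappa$, and give each class an independent uniform *hidden coordinate* in $\Theta$.

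Draw $z_0,\dots,z_k$ independently and uniformly from $\{\pm A\}^N$. For $i\ge1$, the *twin* $z_i'$ is $z_i$ with the sign changed at the hidden coordinate of its class. Give mass $1-\alpha$ to $z_0$, and mass $\alpha/(2k)$ to each $z_i$ and $z_i'$ with $i\ge1$.

Generate the snapshots by first drawing the names of their atoms. Call a class *exposed* if both twins of one of its pairs are drawn. This has probability at most
$$\frac{2k}{\kappa}M^2\Bigl(\frac{\alpha}{2k}\Bigr)^2\le\frac12 .$$
Condition on the names. The hidden coordinate of an unexposed class is independent of the snapshots, since changing one sign preserves the uniform law. It receives a sensor with probability at most $m/N\le1/10$.

Let $X\in[0,\alpha]$ be the total mass assigned to pairs whose hidden coordinate has no sensor. We have shown that $\mathbb EX\ge9\alpha/20$.

Call the prior *admissible* if any two of its listed atoms, other than twins, differ in at least $N/4$ coordinates. By Hoeffding's inequality, this fails with probability at most $\binom{2k+1}{2}e^{-N/8}\le1/20$. Hence some admissible prior satisfies $\mathbb E[X\mid\mathcal P]\ge2\alpha/5$.

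For this prior, every non-twin secant has square at most $4$ everywhere. A twin secant has square $N$ at a hidden coordinate and vanishes elsewhere. Thus $C\le\kappa+4$.

Twins are at distance $4t$, and they give the same law of the data when their hidden coordinate has no sensor. Given that $f^*$ belongs to such a pair, any estimator errs by more than $t$ with probability at least $1/2$. Its failure probability is therefore at least $\alpha/5$. ∎

### A.4 Proof of Theorem 3

Fix $\theta$. We first bound a single secant from above, and then show that the bound is nearly attained by some pair.

**Lemma 7.** *Let $h\sim\mathcal N(\Delta,\Sigma)$, $\lambda>0$ and $a=\lambda(\Sigma+\lambda)^{-1}\Delta$. If $\kappa\ge(1+1/d)K_\lambda(\theta)+s(a,0)(\theta)^2$, then*
$$\mathbb P[h(\theta)^2>\kappa\|h\|^2]\le\sqrt{1+d}\;e^{-D(\lambda)/2}.$$

*Proof.* Tilt the law of $h$ by $e^{-\|h\|^2/(2\lambda)}$. The normalizing constant is
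$$e^{-D(\lambda)/2}\exp\bigl(-\tfrac12\langle\Delta,(\Sigma+\lambda)^{-1}\Delta\rangle\bigr)\le e^{-D(\lambda)/2}e^{-\|a\|^2/(2\lambda)}.$$
Under the tilted law, $h(\theta)\sim\mathcal N(a(\theta),\lambda K_\lambda(\theta))$. If $\kappa=0$, then $h(\theta)=0$ almost surely and we are done. Otherwise, the tilted expectation of $e^{h(\theta)^2/(2\lambda\kappa)}$ is
$$\Bigl(1-\frac{K_\lambda(\theta)}{\kappa}\Bigr)^{-1/2}\exp\Bigl(\frac{a(\theta)^2}{2\lambda(\kappa-K_\lambda(\theta))}\Bigr)\le\sqrt{1+d}\;e^{\|a\|^2/(2\lambda)} .$$
Multiply the two bounds and apply Markov's inequality. ∎

**Lemma 8.** *Let $\lambda\ge\lambda_*$ and $K_\lambda(\theta)>0$. There is an integer $\ell\le2e^{D(\lambda)/4}$ such that, with probability $\gtrsim(Jd)^{-4}$, some pair among $2\ell$ snapshots satisfies $s(x_a,x_b)(\theta)^2\ge K_\lambda(\theta)$.*

*Proof.* Write $x_a$ as its component mean plus $\sum_i\sqrt{\lambda_i}\,\xi_{a,i}\phi_i$, where $\xi_a$ is standard Gaussian. For two snapshots from the same component, put $g=(\xi_a-\xi_b)/\sqrt2$. The desired inequality is $g^\top Qg\ge0$, where
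$$Q=\frac{vv^\top}{K_\lambda(\theta)}-\Lambda,\qquad\Lambda=\operatorname{diag}(\lambda_i),\qquad v_i=\sqrt{\lambda_i}\,\phi_i(\theta).$$
The vector $(\Lambda+\lambda)^{-1}v$ is an eigenvector of $Q$ with eigenvalue $\lambda$. Since $Q$ is negative definite on $v^\perp$, its other eigenvalues have the form $-\lambda t_i$ with $t_1\ge t_2\ge\dots>0$. Since $-Q\preceq\Lambda$, we have $t_i\le\lambda_i/\lambda$.

From now on we use coordinates in an orthonormal eigenbasis of $Q$, with index $0$ for the positive eigenvalue. The inequality becomes
$$g_0^2\ge W:=\sum_{i\ge1}t_ig_i^2 .$$
Let $\zeta=\mathbb Ee^{-W/2}=\prod_i(1+t_i)^{-1/2}\ge e^{-D(\lambda)/2}$, and take $\ell=\lceil\zeta^{-1/2}\rceil$.

After tilting by $e^{-W/2}$, the mean of $W$ is $\sum t_i/(1+t_i)\le d$. By Markov's inequality, some interval $[k-1,k]$ with integer $1\le k\le3d$ has tilted probability at least $1/(6d)$. Hence
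$$\frac{\zeta e^{(k-1)/2}}{6d}\le\mathbb P[W\le k]\le\zeta e^{k/2}.$$

For $a\le\ell<b\le2\ell$, let $E_{ab}$ be the event that both snapshots come from a fixed component of largest weight and that
$$\xi_{a,0}\ge\sqrt{k/2},\qquad\xi_{b,0}\le-\sqrt{k/2},\qquad W_{ab}\le k.$$
It implies the desired inequality. Each of the two Gaussian tails is at most $e^{-k/4}$ and at least a constant times $e^{-k/4}/\sqrt k$. Therefore
$$\zeta/(Jd)^2\lesssim\mathbb P(E_{ab})\le\zeta.$$

If two pairs share one index, their variables $g_i$ have correlation $1/2$. Consequently,
$$\mathbb P[W\le k,\,W'\le k]\le e^{3k/4}\,\mathbb Ee^{-3(W+W')/8}=e^{3k/4}\prod_i\Bigl[\bigl(1+\tfrac38t_i\bigr)\bigl(1+\tfrac98t_i\bigr)\Bigr]^{-1/2}\le e^{3k/4}\zeta^{3/2}.$$
The last step uses $(1+t)^{3/2}\le1+\frac32t+\frac38t^2\le(1+\frac38t)(1+\frac98t)$. Including the three independent Gaussian tails, the two events hold together with probability at most $\zeta^{3/2}$.

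Let $X$ count the events $E_{ab}$ that occur. Since $\ell^2\zeta\ge1$,
$$\mathbb EX\gtrsim\frac{\ell^2\zeta}{(Jd)^2},\qquad\mathbb EX^2\le\ell^2\zeta+2\ell^3\zeta^{3/2}+\ell^4\zeta^2\le4\ell^4\zeta^2.$$
The result follows from $\mathbb P[X>0]\ge(\mathbb EX)^2/\mathbb EX^2$. ∎

*Proof of Theorem 3.* Write $K_*=K_{\lambda_*}$. We use that $K_\lambda$ decreases in $\lambda$, that $\lambda K_\lambda$ increases in $\lambda$, and that $\lambda D'(\lambda)=-d_\lambda$.

*Upper deviations.* For integers $i\ge0$, put $w_i=(3\log d+2i)/d$ and $\lambda=\lambda_*e^{-w_i}$. Then $K_\lambda\le e^{w_i}K_*$ and $D(\lambda)\ge4\log M+w_id$.

Apply $(\Sigma+\lambda)^{-1}$ to the span of the differences of the component means, and let $V_i$ be the Christoffel function of the resulting subspace. Then $\int V_i\le J-1$. Set
$$\kappa_i=(1+1/d)e^{w_i}K_*+V_i .$$
Apply Lemma 7 to each $(x_a-x_b)/\sqrt2$, conditionally on the components. A union bound gives
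$$\mathbb P[\widehat K_M(\theta)>\kappa_i(\theta)]\le\tfrac12\sqrt{1+d}\;e^{-w_id/2}\le e^{-i}/d.$$
Almost surely there is a first $i$ with $\widehat K_M(\theta)\le\kappa_i(\theta)$. Splitting according to its value gives, pointwise,
$$\mathbb E(\widehat K_M-K_*)_+\le\kappa_0-K_*+\frac1d\sum_{i\ge1}e^{1-i}\kappa_i\lesssim\frac{\log d}{d}K_*+\sum_{i\ge0}e^{-i}V_i.$$
Here we used $e^{w_i}\le3e^{i/2}$, which holds for $d\ge4$.

*Lower deviations.* Put $w=c_1\log(Jd)/d$, with $c_1$ a large universal constant. We claim that
$$\mathbb E(K_*-\widehat K_M)_+\le(w+1/d)K_* .$$
This is trivial if $w>1$ or $K_*(\theta)=0$. Otherwise take $\lambda=\lambda_*e^w$, so that $K_\lambda\ge(1-w)K_*$ and $D(\lambda)\le4\log M-wd/e$.

The snapshots then contain at least $\lfloor(Jd)^{c_1/(4e)}/4\rfloor$ disjoint groups of the size in Lemma 8. For large $c_1$, the probability that all groups fail is at most $1/d$. This proves the claim.

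Adding the two estimates and integrating gives the first assertion. If $J=1$, every $V_i$ vanishes, which gives the second. ∎

### A.5 Proof of Theorem 4

Let $\hat u(Y)$ be a centre $u_i$ nearest to $Y$.

**Lemma 9.** *If $\iota(f)\ne0$ and $t\ge2\eta$, then $\mathbb P[\|\hat u(f+\tau Z)-f\|>t]\le ne^{-t^2/(32\tau^2)}$.*

*Proof.* Let $u$ be a centre within $\eta$ of $f$, and let $u'$ be a centre at distance $b>t$ from $f$. If $f+\tau Z$ is at least as close to $u'$ as to $u$, then $2\tau\langle Z,u'-u\rangle\ge b^2-\eta^2$. Since $\|u'-u\|\le b+\eta$, a standard normal must be at least $(b-\eta)/(2\tau)\ge t/(4\tau)$. Sum over $u'$. ∎

For a bounded measurable map $\Phi$ into a separable Hilbert space, write
$$\operatorname{mmse}(\Phi\mid X)=\mathbb E\bigl\|\Phi(f)-\mathbb E[\Phi(f)\mid X]\bigr\|^2 .$$
The next lemma is a version, for noisy sensors, of the comparison with erasure channels in [18]. Its proof interpolates between two localization schemes in the sense of [19].

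**Lemma 10 (Point sensors replace white noise).** *Let $f$ have any law. For each $\theta$, let $\chi_\theta:\mathbb R\to[-A(\theta),A(\theta)]$ be measurable, and put $\psi(f)(\theta)=\mathbb E_g\,\chi_\theta(f(\theta)+\sigma g)$ with $g$ standard normal. Let $S$ consist of the locations and noisy readings of a Poisson process of sensors with intensity $A^2\tau^{-2}\,d\rho$. Then*
$$\operatorname{mmse}(\Phi\mid S)\le\operatorname{mmse}(\Phi\mid\psi(f)+\tau Z).$$

*Proof.* Let $X_t$ be $t\psi(f)/\tau$ plus an independent standard Brownian motion in $L^2_\rho$. Let $S_s$ be sensor data with intensity $sA^2\tau^{-2}d\rho$. Put $V(t,s)=\operatorname{mmse}(\Phi\mid X_t,S_s)$, and let the subscript $t,s$ denote conditioning on these data. Note that $X_t$ is sufficient for the path up to time $t$.

For fixed $s$, the filtering equation [20] states that $d\,\mathbb E_{t,s}\Phi=\operatorname{Cov}_{t,s}(\Phi,\psi/\tau)\,d\widetilde X_t$, where the innovation $\widetilde X$ is a standard Brownian motion. Itô's isometry gives
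$$-\partial_tV=\tau^{-2}\int\mathbb E\bigl\|\operatorname{Cov}_{t,s}(\Phi,\psi(f)(\theta))\bigr\|^2d\rho(\theta).$$
Let $y_\theta$ be a fresh reading at $\theta$. Differentiating the Poisson weights gives
$$-\partial_sV=\tau^{-2}\int A(\theta)^2\,\mathbb E\bigl\|\mathbb E_{t,s}[\Phi\mid y_\theta]-\mathbb E_{t,s}\Phi\bigr\|^2d\rho(\theta).$$
Both derivatives are continuous by dominated convergence, since $\Phi$ and $\psi$ are bounded. Now
$$\operatorname{Cov}_{t,s}(\Phi,\psi(f)(\theta))=\operatorname{Cov}_{t,s}(\Phi,\chi_\theta(y_\theta))=\operatorname{Cov}_{t,s}\bigl(\mathbb E_{t,s}[\Phi\mid y_\theta],\chi_\theta(y_\theta)\bigr).$$
Cauchy–Schwarz and $|\chi_\theta|\le A(\theta)$ give $-\partial_tV\le-\partial_sV$. Thus $V(1-s,s)$ is nonincreasing, and $V(0,1)\le V(1,0)$. ∎

*Proof of Theorem 4.* Write $\widehat K=\widehat K^{\rm fork}$, $\gamma=1/400$ and $B_l=12\tau_l\sqrt{H'}$. The definition of $L$ gives
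$$\tau_l\sqrt H>r\ \ (l<L),\qquad\sum_{l<L}\sigma^2/\tau_l^2\le2H,\qquad2^L\ge H/\gamma^2.\tag{3}$$
Let $\bar f$ be the centre of the ball of radius $R$. Let $\Omega$ be the set of signals in this ball with nonzero label, so that $\mathcal P(\Omega)\ge1-2\delta$.

*Step 1: the forks bound most residuals.* Let $f\sim\mathcal P$ be independent of $\widehat K$, and let $f'$ be a fork of $f$ at level $\tau_l$, where $l<L$. Given the noised point, $f$ and $f'$ have the same law. Applying Lemma 9 to each, with $t=B_l/2$, gives
$$\mathbb P[f,f'\in\Omega,\ \|f-f'\|>B_l]\le2ne^{-H'}=2\delta/L.\tag{4}$$

We next use a leave-one-out argument, as in [3]. The expected increments of the running maximum of i.i.d. nonnegative variables are nonincreasing. So the $(M+1)$st is at most the average of the first $M$. Applied at each $\theta$ to the squared secants at level $l$, this gives
$$\mathbb E\int\bigl(s(f,f')^2-\widehat K\bigr)_+\le\mathbb E\widehat C/M.\tag{5}$$

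Let $Z_{-1},Z_0,\dots$ be independent copies of $Z$. Let $\mathcal P_l(\cdot\mid Y)$ be the posterior of $\mathcal P$ under white noise of level $\tau_l$. Define the *true experiment* by $Y_0=f+\tau_0Z_{-1}$ and, for $0\le l<L$,
$$z_l\sim\mathcal P_l(\cdot\mid Y_l,\Omega),\qquad W_l=f-z_l+\tau_lZ_l,\qquad Y_{l+1}=\tfrac12(Y_l+z_l+W_l).\tag{6}$$
Here $z_l$ is drawn using only $Y_l$ and fresh randomness. Given $f$, the variable $Y_l$ has the law of $f+\tau_lZ$, and it is sufficient for $Y_0,\dots,Y_l$. Hence $\mathcal P_l(\Omega^c\mid Y_l)$ is a martingale. By Doob's inequality, it stays at most $1/2$ except with probability $4\delta$. Whenever it is at most $1/2$, the conditional law of $z_l$ is bounded by twice that of a fork, restricted to $\Omega$.

Define the excess
$$e_l=\tau_l^{-2}\bigl\|(|f-z_l|-B_l\widehat K^{1/2})_+\bigr\|^2 .$$
If $\|f-z_l\|\le B_l$, then $e_l\le144H'\int(s(f,z_l)^2-\widehat K)_+$. Combining this with (4), (5), Doob's bound and $\mathcal P(\Omega^c)\le2\delta$, we get
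$$\mathbb E\min\Bigl\{1,\sum_le_l\Bigr\}\le10\delta+288LH'\,\mathbb E\widehat C/M .$$
Let $\mathcal G$ be the set of $f\in\Omega$ with $\mathbb P[\sum_le_l>\gamma^2\mid f,\widehat K]\le\gamma^2$. Two applications of Markov's inequality give
$$\mathbb E\,\mathcal P(\mathcal G^c)\lesssim\delta+LH'\,\mathbb E\widehat C/M.\tag{7}$$
From now on we condition on $\widehat K$.

*Step 2: clipping changes little.* Put $A_l=B_l\widehat K^{1/2}+\sigma\sqrt{2L}$. Let $\psi_l(f)(\theta)$ be the expectation, over a standard normal $g$, of $f(\theta)+\sigma g-z_l(\theta)$ clipped to $[-A_l(\theta),A_l(\theta)]$. The *clipped experiment* follows (6) with two changes:
$$Y_0=\bar f+\tau_0Z_{-1},\qquad W_l=\psi_l(f)+\tau_lZ_l.$$

Fix $f\in\mathcal G$, and put $\beta_{-1}=(\bar f-f)/\tau_0$ and $\beta_l=(\psi_l(f)-f+z_l)/\tau_l$. Since $\mathbb E(|g|-\sqrt{2L})_+\le e^{-L}$,
$$\|\beta_{-1}\|^2\le\gamma^2,\qquad\|\beta_l\|^2\le2e_l+2\sigma^2e^{-2L}/\tau_l^2 .$$
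By (3), in the true experiment $\sum_{l\ge-1}\|\beta_l\|^2\le7\gamma^2$ with probability at least $1-\gamma^2$.

Under the true law, the log-likelihood ratio of the clipped experiment to the true one is
$$\mathcal L=\sum_{l=-1}^{L-1}\bigl(\langle\beta_l,Z_l\rangle-\tfrac12\|\beta_l\|^2\bigr).$$
Each $\beta_l$ is determined before $Z_l$ is drawn. Stop the sum just before $\sum\|\beta_l\|^2$ first exceeds $7\gamma^2$. The stopped sum has mean absolute value at most $\sqrt7\gamma+\frac72\gamma^2$. The total variation distance between the experiments is therefore
$$\mathbb E(1-e^{\mathcal L})_+\le\mathbb E\min\{1,|\mathcal L|\}\le\gamma^2+\sqrt7\gamma+\tfrac72\gamma^2\le3\gamma.$$
In the true experiment, Lemma 9 gives $\mathbb P[\|\hat u(Y_L)-f\|>16r]\le ne^{-8H}\le4^{-8}$. In the clipped experiment, it follows that
$$\mathbb P[\|\hat u(Y_L)-f\|>16r]\le3\gamma+4^{-8}\qquad\text{for every }f\in\mathcal G.\tag{8}$$

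*Step 3: replacement by point sensors.* Let $f$ now have an arbitrary law $\nu$ on $\mathcal G$. The kernels in (6) remain those defined by $\mathcal P$. Let $T_l=(Y_0,z_0,W_0,\dots,z_{l-1},W_{l-1})$ be the history of the clipped experiment. Let $S_l$ be Poisson sensor data with intensity $A_l^2\tau_l^{-2}d\rho$, independent of everything else given $f$.

Condition on $(T_l,z_l,S_{l+1},\dots,S_{L-1})$ and apply Lemma 10 to $W_l$. This gives
$$\operatorname{mmse}(\Phi\mid T_l,z_l,S_l,\dots,S_{L-1})\le\operatorname{mmse}(\Phi\mid T_{l+1},S_{l+1},\dots,S_{L-1}).$$
We may delete $z_l$ on the left, since it is generated from $T_l$ with independent randomness. Also, $T_0$ is independent of $f$. Iterating, the *batch* $S=(S_0,\dots,S_{L-1})$ satisfies
$$\operatorname{mmse}(\Phi\mid S)\le\operatorname{mmse}(\Phi\mid T_L).$$

Take $\Phi$ to be the feature map of the Gaussian kernel with
$$\|\Phi(f)-\Phi(f')\|^2=2\bigl(1-e^{-\|f-f'\|^2/(200r)^2}\bigr).$$
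Using $\Phi(\hat u(Y_L))$ as an estimator, (8) gives
$$\operatorname{mmse}(\Phi\mid S)\le2\bigl((16/200)^2+3\gamma+4^{-8}\bigr)<1/30.$$
A sample $\tilde f$ from the $\nu$-posterior given $S$ thus has $\mathbb E\|\Phi(f)-\Phi(\tilde f)\|^2<1/15$. This squared distance exceeds $1$ when $\|f-\tilde f\|>200r$. Hence, for every law $\nu$ on $\mathcal G$, some estimator based on one batch errs by more than $200r$ with probability at most $1/15$.

*Step 4: amplification.* Take $q=\lceil\log_2(1/\delta)\rceil$ batches, independent given $f^*$. We may assume $\mathcal P(\mathcal G)>0$. We choose an estimator for each batch by multiplicative weights. Let $\pi_j(f)$ be the probability that the $j$th estimator errs by more than $200r$ at $f$. Choose the $i$th by applying Step 3 to
$$d\nu_i\propto\mathbf 1_{\mathcal G}\prod_{j<i}(1+15\pi_j)\,d\mathcal P.$$
Each new factor at most doubles the total mass. If $X$ is the number of estimators that fail, then
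$$\mathbb E\bigl[\mathbf 1_{\mathcal G}(f^*)16^X\bigr]=\int_{\mathcal G}\prod_{j\le q}(1+15\pi_j)\,d\mathcal P\le2^q.$$
Thus $\mathbb P[f^*\in\mathcal G,\ X\ge q/2]\le2^{-q}\le\delta$. When $X<q/2$, some estimate is within $400r$ of more than half of the estimates, and any such estimate is within $600r$ of $f^*$.

It remains to count the sensors. By (3) and the definition of $\mu$,
$$\sum_{l<L}A_l^2/\tau_l^2\le288LH'\widehat K+8LH\le m_0\mu,\qquad m_0=600LH'\widehat C.$$
All $q$ batches can therefore be obtained by randomly thinning and splitting $\mathrm{Poisson}(qm_0)$ sensors drawn from $\mu$. This number exceeds $2qm_0$ with probability at most $e^{-qm_0/3}\le\delta$.

So $m\ge2qm_0$ sensors admit an estimator with error at most $600r$, except with probability $\mathcal P(\mathcal G^c)+2\delta$. Averaging over $\widehat K$ and applying (7) and (1) completes the proof. ∎
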